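\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\IB}{\operatorname{IB}}
\newcommand{\Ihat}{\widehat I}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{A Growing-Dimension Bias Law and a Superexponential\\
Threshold for KSG Mutual-Information Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples the Kraskov--St\"ogbauer--Grassberger
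estimator (KSG-1, max norm, fixed neighbor index) needs as the dimension
\(p\) grows, when the \(p\) coordinate pairs are independent copies of a
smooth pair with entropy \(h\). Under derivative bounds on the
log-densities and an exponential moment condition, the error is
\(\beta\tau/6-\kappa p\tau^2/72+o(\tau+p\tau^2)\) in \(L^2\) as
\(p\to\infty\) and \(\tau=e^hn^{-1/p}/4\to0\), with explicit \(\beta\)
and \(\kappa\). If \(\kappa\ne0\), as for every dependent Gaussian pair,
the sample size beyond which a fixed additive accuracy holds is
\(\{(c+o(1))\sqrt p\}^p\), with explicit \(c\). On a Gaussian channel
with information \(I\), vanishing noise, and growing dimension, KSG is
consistent exactly when \((ne^{-I})^{2/p}/p\to\infty\).
We also study KSG after dimension reduction. For every joint law, and
all bounded \(d\)-dimensional representations of precision \(b\) bits
chosen independently of the sample, its mean is at most the
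information-bottleneck value at rate \(\log n\), plus
\(O(d+\log(b+\log n))\). On a Gaussian channel with fixed noise, the best
such representation with \(d+\log b=p^{o(1)}\) needs \(p^{(1+o(1))p}\)
samples, compared with \(p^{(1/2+o(1))p}\) for the unreduced data.
\end{abstract}

\section{Introduction}

We study the Kraskov--St\"ogbauer--Grassberger estimator (KSG)
\cite{ksg} of the mutual information \(I\) between two vectors of growing
dimension \(p\). Benchmarks record its difficulties with high-dimensional
data \cite{czyz,foresti}. We ask what KSG computes in this setting, how
many samples make it accurate, and whether reducing the dimension first
can lower that number.

The known obstructions are exponential in the information. KSG never
exceeds \(\log n\), so it needs about \(e^I\) samples or more
\cite{gao2015}. A logarithmic limit also applies to every
distribution-free lower confidence bound \cite{ms}. Convergence rates for
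KSG are known in fixed dimension \cite{gao2018,zhao}, as are expansions
of the bias of nearest-neighbor entropy estimators in powers of the
squared radius \cite{df,bsy}. Their constants are not tracked as the
dimension grows. The closest work is that of Gorle and Weissman
\cite{gw}. For a nearly deterministic Gaussian channel of fixed
dimension, they show that the error converges to a function
\(B_{p,k}(u)\) of the resolution parameter
\[
u=ne^{-I},
\]
and that this function vanishes as \(u\to\infty\). Their computations
show two effects that their theorems do not quantify. At fixed \(u\), the
bias grows roughly linearly with \(p\). In dimension four, it turns
positive at very large \(u\). These observations are our starting point.

Our main result concerns data with \(p\) independent coordinate pairs,
each with a density \(f\) of differential entropy \(h\). The estimator
uses the max norm and a fixed neighbor index. We assume that the joint
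and marginal log-densities have bounded second and third derivatives, and
that \(\log f\) has an exponential moment. When
\(\tau=e^hn^{-1/p}/4\) is small, it is the typical squared neighbor
radius. As \(p\to\infty\) and \(\tau\to0\), we prove that
\begin{equation}
\Ihat-I=\frac{\beta}{6}\,\tau-\frac{\kappa}{72}\,p\tau^2
+o(\tau+p\tau^2)\quad\text{in }L^2,
\label{eq:intro}
\end{equation}
where \(\beta\) and \(\kappa\) are explicit functionals of \(f\). The
first term has the order familiar from fixed-dimension expansions. It
carries no factor \(p\), because the contributions of the coordinates
cancel on average. Taken alone, it would suggest that \(C^p\) samples
suffice. The second term accumulates over the coordinates. Whenever
\(\kappa\ne0\), it raises the sample size beyond which a fixed accuracy
holds to \(p^{(1/2+o(1))p}\), although \(I\) is only linear in \(p\).

For the Gaussian channel of \cite{gw}, the expansion is uniform as the
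noise vanishes. Its two terms become
\[
w-pw^2,\qquad w=\frac{\pi e}{6}\,u^{-1/p}.
\]
With vanishing noise and growing dimension, KSG is consistent if and only
if \(u^{2/p}/p\to\infty\). The transition at \(u\asymp1\) in fixed
dimension thus moves to \(u^{1/p}\asymp\sqrt p\). For all sufficiently
large \(p\), the same formula proves that \(B_{p,k}\) changes sign near
\(u^{1/p}=\pi ep/6\). At smaller sample sizes we obtain single-letter
limits, which give the linear growth of the bias at fixed \(u\).

One practical response to high dimension is to learn low-dimensional
representations and apply KSG to them \cite{lmi}. We bound what this can
achieve for bounded representations of finite precision that are chosen
independently of the sample. For every joint law, the ceiling \(\log n\)
on the mean estimate can be replaced by the information-bottleneck
function \cite{ib} at rate \(\log n\). The additive cost is of order
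\(d+\log(b+\log n)\) for dimension \(d\) and precision \(b\) bits. On the
Gaussian channel with fixed noise, the best representation with
\(d+\log b=p^{o(1)}\) needs \(p^{(1+o(1))p}\) samples. This holds even if
it is designed with knowledge of the channel, and the exponent is twice
that for the unreduced data.

Section~\ref{sec:model} sets up the model and replaces counts by ball
probabilities. Section~\ref{sec:exp} treats exponential sample sizes,
Section~\ref{sec:bias} proves \eqref{eq:intro} and its consequences, and
Section~\ref{sec:reduction} treats dimension reduction. Supporting
estimates are proved in Appendices~\ref{app:counts}--\ref{app:quant}.

\section{Model, estimator, and neighbor radius}
\label{sec:model}

\subsection{Memoryless pairs and the Gaussian channel}

We observe \(n\) independent copies of \((X,Y)\in\R^p\times\R^p\). Until
Section~\ref{sec:reduction}, the \(p\) coordinate pairs of \((X,Y)\) are
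independent with a common positive density \(f\) on \(\R^2\), whose
marginals are \(f_x,f_y\). For \(Z\sim f\), put
\[
\iota=\log\frac{f}{f_xf_y},\qquad I=p\,\E\iota(Z),\qquad h=-\E\log f(Z).
\]
Logarithms are natural, \(|\cdot|\) is the Euclidean norm, and
\(\|\cdot\|_q\) for finite \(q\) is the \(L^q\) norm of a random
variable.

The \emph{Gaussian channel} with noise level \(\delta\in(0,1)\) is that
of \cite{gw}. In backward form it is
\begin{equation}
Y=\sqrt\nu\,A,\qquad X=Y+\sqrt\delta\,B,\qquad \nu=1-\delta,
\label{eq:channel}
\end{equation}
with independent standard Gaussian vectors \(A,B\). Here
\(I=(p/2)\log(1/\delta)\) and \(u=n\delta^{p/2}\). KSG is unchanged when
both variables are multiplied by one constant. Until
Section~\ref{sec:reduction} we multiply them by \(\delta^{-1/2}\). In
these \emph{noise units}, the marginal precisions are \(\delta\) and
\(\delta/\nu\), and the joint precision matrix and entropy satisfy
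\begin{equation}
\Omega=\begin{pmatrix}1&-1\\-1&1/\nu\end{pmatrix},
\qquad e^h=2\pi e\sqrt{\nu/\delta}.
\label{eq:precision}
\end{equation}

\subsection{KSG-1 and ball probabilities}

Fix \(k\ge1\) and let \(n>k\). For one observation, called the query, let
\(\varepsilon\) be the max-norm distance in \(\R^{2p}\) to its \(k\)th
nearest neighbor. Let \(N_x\) and \(N_y\) count the other observations at
max-norm distance strictly less than \(\varepsilon\) in \(X\) and in
\(Y\). The query's score is
\[
S=\psi(k)+\psi(n)-\psi(N_x+1)-\psi(N_y+1),
\]
where \(\psi\) is the digamma function. The estimator \(\Ihat\) is the
average of the \(n\) scores.

Let \(\mu,\mu_x,\mu_y\) be the probabilities of the joint ball and the
two marginal balls of radius \(\varepsilon\) around the query. Put
\[
S^*=\log\frac{\mu}{\mu_x\mu_y},\qquad G=n\mu .
\]
Since \(\mu\le\mu_x,\mu_y\le1\), we have \(|S^*|\le\log(1/\mu)\). The
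next lemma, proved in Appendix~\ref{app:counts}, has constants that do
not depend on the dimension or the law.

\begin{lemma}[From counts to probabilities]
\label{lem:counts}
Let \((X,Y)\) have any law whose marginals have densities. Then
\(\mu\sim\operatorname{Beta}(k,n-k)\) is independent of the query,
\(\E(G^2+G^{-1/2})\le C_k\), and
\[
\E|S-S^*|\le C_k,\qquad
|\E\Ihat-\E S^*|\le
C_k\left\{\E\frac{\mu}{\mu_x}+\E\frac{\mu}{\mu_y}\right\}^{1/4}.
\]
\end{lemma}

We use two facts from \cite{gw}, valid for every law with a joint
density. First, \(\Ihat\le\psi(n)-\psi(k+1)\le\log n\). Second,
\begin{equation}
\Var(\Ihat)\le C_k\,81^p\,\frac{(1+\log n)^2}{n}.
\label{eq:variance}
\end{equation}
This is their Theorem~C.3 with its constant made explicit. Their proof
bounds that constant by \(C_k\) times the square of the number of sets of
diameter less than one needed to partition the max-norm unit sphere of
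\(\R^{2p}\). Cubes of side \(2/3\) give at most \(9^p\) such sets.

\subsection{Regular densities and the radius equation}

We call \(f\) \emph{regular} if the following conditions hold for some
\(M\ge1\).
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item The functions \(\log f,\log f_x,\log f_y\) are \(C^3\), and their
partial derivatives of orders two and three are bounded in absolute value
by \(M\).
\item The entropy \(h\) is finite, and \(\xi=-\log f-h\) satisfies
\(\E e^{|\xi(Z)|/M}\le M\).
\end{enumerate}
For example, any bounded random pair plus independent nondegenerate
Gaussian noise has a regular density.

In the \emph{regular setting}, \(f\) is either one fixed regular density,
or the Gaussian channel in noise units with \(0<\delta\le\delta_0<1\).
Constants depend only on \((k,f)\) in the first case and only on
\((k,\delta_0)\) in the second. By \eqref{eq:precision}, one value of
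\(M\) serves for all \(\delta\le\delta_0\).

Let \(W\) be uniform on \([-1,1]^2\), and define
\[
\ell_t(z)=\log\frac{\E_W f(z+\sqrt t\,W)}{f(z)}.
\]
Define \(\ell^x_t\) and \(\ell^y_t\) in the same way from \(f_x\) and
\(f_y\), and put \(\gamma_t=\ell_t-\ell^x_t-\ell^y_t\). Write
\(Z_1,\ldots,Z_p\) for the coordinate pairs of the query, and let a bar
denote an average over them. Put \(T=\varepsilon^2\).

A max-norm ball is a product of squares, so
\(\mu=\prod_j4Tf(Z_j)e^{\ell_T(Z_j)}\), and the marginal probabilities
factor in the same way. This gives the exact identities
\begin{gather}
\Gamma:=S^*-\sum_{j=1}^p\iota(Z_j)=\sum_{j=1}^p\gamma_T(Z_j),
\label{eq:Gamma}\\
\log T+\bar\ell_T=\log T_0,\qquad
T_0:=\tau\,G^{1/p}e^{\bar\xi},\qquad
\tau:=\tfrac14e^hn^{-1/p}.
\label{eq:radius}
\end{gather}
The function \(t\mapsto\log t+\bar\ell_t\) is strictly increasing,
because the probability of a ball increases with its radius. The next two
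lemmas are proved in Appendix~\ref{app:coordinate}.

\begin{lemma}[One-coordinate estimates]
\label{lem:one}
In the regular setting there is a function \(V\ge1\), with
\(\|V(Z)\|_q\le C_q\) for every finite \(q\), such that
\begin{align}
-Ct\le\ell_t&\le CtV,&&t>0,\label{eq:one-a}\\
\left|\partial_t\ell_t-\frac{\Delta f}{6f}\right|
&\le C\sqrt t\,V^{3/2},&&0<t\le1,\label{eq:one-b}\\
\E\ell_t(Z)&=-\frac{t^2}{72}\,\E\left(\frac{\Delta f}{f}\right)^2
+O(t^{5/2}),&&0<t\le1.\label{eq:one-c}
\end{align}
Also \(|\Delta f/f|\le CV\) and \(\E(\Delta f/f)=0\). The same statements
hold for \((\ell^x_t,f_x)\) and \((\ell^y_t,f_y)\). Finally, \(h\ge-C\),
and \(\mu/\mu_x\) and \(\mu/\mu_y\) are at most \((C\sqrt T)^p\).
\end{lemma}

\begin{lemma}[A bound at every sample size]
\label{lem:crude}
In the regular setting, \(\|\Gamma\|_2\le Cp(1+|\log\tau|)\) and
\(\Var\iota(Z)\le C\).
\end{lemma}

\section{Exponential Sample Sizes}
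\label{sec:exp}

When \(n\) is exponential in \(p\), the neighbor radius does not shrink.
Let \(Z'\) be an independent copy of \(Z\), and define
\[
H(r)=-\E\log\Pp(\|Z'-Z\|_\infty\le r\mid Z).
\]
Define \(H_x\) and \(H_y\) likewise from the marginals. These are
ball-probability exponents of the kind used for random codebooks in lossy
compression \cite{dk}.

\begin{theorem}[Single-letter limit]
\label{thm:single}
Let \(f\) be any fixed positive density with \(\E\log(1+|Z|)<\infty\). If
\(p\to\infty\) and \(p^{-1}\log n\to R\in(0,\infty)\), then \(H(r)=R\)
has a unique solution, and
\[
\frac{\Ihat}{p}\longrightarrow H_x(r)+H_y(r)-H(r)\quad\text{in }L^1.
\]
\end{theorem}

\begin{proof}
A square of radius \(r\) contains the cell of its center in a grid of
mesh \(r\). Hence \(H(r)\) is at most the entropy of the grid index,
which is finite under the moment assumption. By dominated and monotone
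convergence, \(H\) is continuous and decreases from \(\infty\) to \(0\).
The decrease is strict because \(f>0\). The functions \(H_x,H_y\le H\)
are also continuous.

For fixed \(r'\), the law of large numbers shows that the ball of radius
\(r'\) has log-probability \(-p\{H(r')+o_{\Pp}(1)\}\). The ball of radius
\(\varepsilon\) has log-probability \(\log G-\log n=-p\{R+o_{\Pp}(1)\}\).
Monotonicity gives \(\varepsilon\to r\) in probability. Comparison with
fixed radii on both sides of \(r\) then gives
\(-p^{-1}\log\mu_x\to H_x(r)\) in probability, and likewise for
\(\mu_y\).

Thus \(S^*/p\) converges in probability to the stated limit. It is
bounded in \(L^2\) because \(|S^*|\le\log n-\log G\), so it converges in
\(L^1\). Lemma~\ref{lem:counts} transfers this to \(S/p\), and averaging
the identically distributed scores transfers it to \(\Ihat/p\).
\end{proof}

When the Gaussian noise vanishes as well, the relevant parameter is
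\(u^{1/p}\). Let \(D(t)\) be the relative entropy of a standard normal
variable \(B_1\) with respect to \(B_1+\sqrt t\,(W_1-W_2)\). It is
positive for every \(t>0\).

\begin{theorem}[Gaussian bias per coordinate]
\label{thm:percoord}
For the Gaussian channel, suppose \(p\to\infty\), \(\delta\to0\), and
\(u^{1/p}\to v\in(0,\infty)\). Then
\(\log t-D(t)=\log\{\pi e/(2v)\}\) has a unique solution \(t_v\), and
\[
\frac{\Ihat-I}{p}\longrightarrow-D(t_v)<0\quad\text{in }L^1.
\]
\end{theorem}

\begin{proof}
Let \(\varphi\) be the standard normal density, and let \(B'\) be an
independent standard normal variable. The density of
\(\sqrt t\,(W_1-W_2)\) is triangular, so
\[
4t\,\E_W\varphi\{B_1+\sqrt t\,(W_1-W_2)\}
=\E_{B'}(2\sqrt t-|B'-B_1|)_+ .
\]
The right side is the overlap function of \cite{gw}. It increases
continuously and strictly from \(0\) to \(\infty\). Taking expected
logarithms shows that \(\log t-D(t)\) is a continuous increasing
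bijection onto \(\R\).

Shifting a coordinate pair by \(\sqrt t\,W\) changes \(A_j\) by
\(\sqrt{t\delta/\nu}\,W_2\) and \(B_j\) by \(\sqrt t\,(W_1-W_2)\). Also
\(|\ell_t(Z_j)|\le Ct(1+A_j^2+B_j^2)\). Dominated convergence and
Chebyshev's inequality give \(\bar\ell_t\to-D(t)\) in probability for
each fixed \(t\). By \eqref{eq:precision}, \(T_0\to\pi e/(2v)\) in
probability. Monotonicity in \eqref{eq:radius} now gives \(T\to t_v\),
and hence \(\bar\ell_T=\log(T_0/T)\to-D(t_v)\).

The marginal precisions are \(O(\delta)\), so
\(|\ell^x_t(Z_j)|+|\ell^y_t(Z_j)|\le C\delta t(1+A_j^2+B_j^2)\) for all
\(t\). Therefore \(\Gamma/p\to-D(t_v)\) in probability. By
Lemma~\ref{lem:crude} this holds in \(L^1\), and
\(p^{-1}\{\sum_j\iota(Z_j)-I\}\to0\) in \(L^1\). Lemma~\ref{lem:counts}
and averaging over queries complete the proof.
\end{proof}

\begin{remark}[Fixed resolution parameter]
Every fixed \(u\) corresponds to \(v=1\). An approximate hand evaluation
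gives \(2\sqrt{t_1}\approx5.28\) and a loss of about \(0.71\) bit per
coordinate. For comparison, Table~1 of \cite{gw} reports biases
\(-0.41,-1.05,-2.40\) bits at \(u=10\) for \(p=1,2,4\). The increments
are \(0.64\) and \(0.68\) bit per added coordinate. No proof uses these
numbers.
\end{remark}

\section{Estimator Bias and Sample Complexity}
\label{sec:bias}

\subsection{The two-term bias law}

Additive accuracy requires much finer control than the \(o(p)\) errors of
Section~\ref{sec:exp}. With all expectations under \(f\), define
\begin{equation}
\begin{gathered}
q=\frac{\Delta f}{f}-\frac{f_x''}{f_x}-\frac{f_y''}{f_y},
\qquad \beta=-\E(q\log f),\\
\kappa=\E\left(\frac{\Delta f}{f}\right)^2
-\E\left(\frac{f_x''}{f_x}\right)^2
-\E\left(\frac{f_y''}{f_y}\right)^2 .
\end{gathered}
\label{eq:coefficients}
\end{equation}

\begin{theorem}[Bias in growing dimension]
\label{thm:bias}
In the regular setting there are constants \(p_0,\tau_0,C>0\) such that,
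whenever \(p\ge p_0\) and \(\tau=e^hn^{-1/p}/4\le\tau_0\),
\[
\left\|\Ihat-I-\frac\beta6\,\tau+\frac{\kappa}{72}\,p\tau^2\right\|_2
\le C(\tau+p\tau^2)(p^{-1/2}+\tau^{1/2}).
\]
\end{theorem}

\begin{proof}
Call a quantity \emph{negligible} if it is bounded by the right side for
some \(C\). In particular, \(\tau p^{-1/2}\), \(\tau^{3/2}\),
\(\sqrt p\,\tau^2\), and \(p\tau^{5/2}\) are negligible. We increase
\(p_0\) and decrease \(\tau_0\) finitely many times below. We first
locate the radius, then compute \(\E\Gamma=\E S^*-I\), and finally return
to the estimator.

\smallskip
\noindent\emph{The radius.}
Put \(y=p^{-1}\log G+\bar\xi\), so that \(T_0=\tau e^y\). By (F2) and
Lemma~\ref{lem:counts}, \(\|y\|_{32}\le Cp^{-1/2}\) and
\(\|e^y\|_{32}\le C\) for \(p\ge p_0\). Since
\(|e^y-1|\le|y|(1+e^y)\),
\begin{equation}
\|T_0-\tau\|_{16}\le C\tau p^{-1/2}.
\label{eq:T0}
\end{equation}
Let \(\mathcal G=\{T_0\le\sqrt\tau\}\). Markov's inequality with exponent
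\(p/M\) gives
\begin{equation}
\Pp(\mathcal G^c)\le\tau^{p/(2M)}\,M^p\,\E G^{1/M}\le C\tau^{12}.
\label{eq:bad}
\end{equation}
On \(\mathcal G\), the lower bound in \eqref{eq:one-a} gives
\[
\log(2T_0)+\bar\ell_{2T_0}\ge\log T_0+\log2-2C\sqrt\tau\ge\log T_0 .
\]
Monotonicity in \eqref{eq:radius} therefore yields \(T\le2T_0\le1\). It
follows that \(|\log(T/T_0)|=|\bar\ell_T|\le CT_0\bar V\), and so
\(|T-T_0|\le CT_0^2\bar V\). By H\"older's inequality and \eqref{eq:T0},
\begin{equation}
\|(T-T_0)\ind_{\mathcal G}\|_4\le C\tau^2,\qquad
\|(T-\tau)\ind_{\mathcal G}\|_4\le\sigma:=C\tau(p^{-1/2}+\tau).
\label{eq:T}
\end{equation}

\smallskip
\noindent\emph{Decomposition.}
Put \(m(t)=\E\gamma_t(Z)\) and \(Q=\sum_jq(Z_j)\), and define
\(\mathcal R\) by
\[
\sum_{j=1}^p\gamma_t(Z_j)=p\,m(t)+\frac t6\,Q+\mathcal R(t).
\]
By Lemma~\ref{lem:one}, \(\E q=0\) and \(\|Q\|_2\le C\sqrt p\). For each
fixed \(t\le1\), both \(\mathcal R(t)\) and \(\mathcal R'(t)\) are sums
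of independent centered variables, and
\begin{equation}
m(t)=-\frac{\kappa t^2}{72}+O(t^{5/2}),\qquad
\mathcal R(0)=0,\qquad
\|\mathcal R'(t)\|_2\le C\sqrt{pt}.
\label{eq:pieces}
\end{equation}
We evaluate the three terms at the random point \(T\).

\smallskip
\noindent\emph{The accumulated term.}
By \eqref{eq:bad} and \eqref{eq:T},
\(\E[T^2;\mathcal G]=\tau^2+O(\tau\sigma)\) and
\(\E[T^{5/2};\mathcal G]\le C\tau^{5/2}\). Thus
\(\E[p\,m(T);\mathcal G]\) differs negligibly from
\(-\kappa p\tau^2/72\).

\smallskip
\noindent\emph{The linear term.}
By \eqref{eq:T0}--\eqref{eq:T},
\(\E[TQ;\mathcal G]=\E[T_0Q]+O(\sqrt p\,\tau^2)\). The variable \(G\) is
independent of the query, so the last expectation factors:
\[
\E[T_0Q]
=\tau\,\E G^{1/p}\cdot p\,\E\bigl[q\,e^{\xi/p}\bigr]\cdot
\bigl(\E e^{\xi/p}\bigr)^{p-1}.
\]
Since \(\E q=\E\xi=0\), the middle factor is \(\E(q\xi)+O(1/p)\), and the
other two expectation factors are \(1+O(1/p)\). Also \(\E(q\xi)=\beta\).
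Hence \(\E[TQ/6;\mathcal G]\) differs negligibly from \(\beta\tau/6\).

\smallskip
\noindent\emph{The remainder.}
We have \(\E\mathcal R(\tau)=0\), so \(\E[\mathcal R(\tau);\mathcal G]\)
is negligible by \eqref{eq:bad} and \eqref{eq:pieces}. A point \(t\) lies
between \(\tau\) and \(T\) only if \(|T-\tau|\ge|t-\tau|\). By Tonelli's
theorem, Cauchy--Schwarz, and \eqref{eq:T},
\begin{align*}
\E\bigl[|\mathcal R(T)-\mathcal R(\tau)|;\mathcal G\bigr]
&\le\int_0^1\|\mathcal R'(t)\|_2\,
\Pp(\mathcal G,\ |T-\tau|\ge|t-\tau|)^{1/2}\dd t\\
&\le C\sqrt p\int_0^1\sqrt t\,
\min\left\{1,\frac{\sigma^2}{(t-\tau)^2}\right\}\dd t
\le C\sqrt{p\tau}\,\sigma .
\end{align*}
The last step uses \(\sqrt t\le\sqrt\tau+|t-\tau|^{1/2}\) and
\(\sigma\le C\tau\). The bound is negligible.

\smallskip
\noindent\emph{Return to the estimator.}
Lemma~\ref{lem:crude} and \eqref{eq:bad} give
\(|\E[\Gamma;\mathcal G^c]|\le Cp(1+|\log\tau|)\tau^6\), which is
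negligible. On \(\mathcal G\), Lemma~\ref{lem:one} bounds \(\mu/\mu_x\)
and \(\mu/\mu_y\) by \((C\tau^{1/4})^p\le\tau^{12}\). Both ratios are
always at most one, so Lemma~\ref{lem:counts} gives
\(|\E\Ihat-\E S^*|\le C\tau^3\). Finally, \(h\ge-C\) implies
\(n\ge(c/\tau)^p\). By \eqref{eq:variance},
\[
\Var(\Ihat)\le C\,81^pn^{-1/2}\le C(C\tau)^{p/2}\le C\tau^6 .
\]
The standard deviation is therefore negligible as well.
\end{proof}

The bias can cross zero, so a single sample size with small error does
not describe the estimator's requirements. For \(\eta>0\), define the
\emph{sample complexity}
\[
n_p(\eta)=\min\{N>k:\ \|\Ihat-I\|_2\le\eta\ \text{ for every }n\ge N\}.
\]

\begin{corollary}[Superexponential sample complexity]
\label{cor:complexity}
Let \(f\) be a fixed regular density with \(\kappa\ne0\). For fixed
\(\eta>0\), as \(p\to\infty\),
\[
n_p(\eta)^{1/p}\sim\frac{e^h}{4}
\left(\frac{|\kappa|\,p}{72\,\eta}\right)^{1/2}.
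\]
\end{corollary}

\begin{proof}
Put \(\tau_*=\{72\eta/(|\kappa|p)\}^{1/2}\) and fix
\(\epsilon\in(0,1)\). By Theorem~\ref{thm:bias},
\(\|\Ihat-I\|_2=\eta(\tau/\tau_*)^2+o(1)\) uniformly over
\(\tau\le2\tau_*\). For large \(p\), the error is below \(\eta\) for
every \(n\) with \(\tau\le(1-\epsilon)\tau_*\). It exceeds \(\eta\) at
the smallest \(n\) with \(\tau\le(1+\epsilon)\tau_*\). Use
\(n^{1/p}=e^h/(4\tau)\) and let \(\epsilon\downarrow0\).
\end{proof}

\begin{remark}[Both signs of \(\kappa\) occur]
For a Gaussian pair with covariance \(\Sigma\) and precision \(\Omega\),
\[
\kappa=2\operatorname{tr}\Omega^2-2\Sigma_{11}^{-2}-2\Sigma_{22}^{-2}.
\]
Since \(\Omega_{ii}\ge1/\Sigma_{ii}\), this is positive unless the pair
is independent. For the other sign, take
\(f(x,y)=\varphi(x)\varphi(y)\{1+\epsilon\,c(x)c(y)\}\) with
\(c(x)=\cos x-e^{-1/2}\) and small \(\epsilon>0\). This density is
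regular and has standard normal marginals. Integration gives
\(\E[\Delta f/f\mid x]=x^2-1\), and likewise for \(y\). Expanding
\(\E q^2\) then gives
\[
\kappa=\E q^2-2\,\E[(x^2-1)(y^2-1)]=-2\epsilon/e+O(\epsilon^2)<0.
\]
For \(n=\lceil e^{Rp}\rceil\) with a large fixed \(R\),
Theorem~\ref{thm:bias} shows that \(\E\Ihat\) exceeds \(I\) by a positive
multiple of \(p\) for all large \(p\).
\end{remark}

\subsection{The Gaussian threshold}

Define
\[
w=\frac{\pi e}{6}\,u^{-1/p},\qquad
c_1(\delta)=\left(1-\frac\delta2\right)\sqrt{1-\delta},\qquad
c_2(\delta)=1-\frac\delta2-\frac{\delta^2}4+\frac{\delta^3}4 .
\]

\begin{theorem}[Gaussian channel in growing dimension]
\label{thm:gauss}
Fix \(k\) and \(\delta_0<1\), and consider the channel \eqref{eq:channel}
with \(0<\delta\le\delta_0\).
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are \(p_0,w_0,C>0\) such that, for \(p\ge p_0\) and
\(w\le w_0\),
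\[
\|\Ihat-I-c_1(\delta)w+c_2(\delta)pw^2\|_2
\le C(w+pw^2)(p^{-1/2}+w^{1/2}).
\]
\item For fixed \(\eta>0\), as \(p\to\infty\) and uniformly in
\(\delta\),
\[
n_p(\eta)=e^{I}\left\{(1+o(1))\,\frac{\pi e}{6}
\sqrt{\frac{c_2(\delta)\,p}{\eta}}\right\}^p .
\]
\item Suppose \(p\to\infty\) and \(\delta\to0\). Then \(\Ihat-I\to0\) in
probability if and only if \(u^{2/p}/p\to\infty\). If
\(u^{2/p}/p\to\lambda\in(0,\infty]\), then
\[
\Ihat-I\longrightarrow-\frac{\pi^2e^2}{36\,\lambda}\quad\text{in }L^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For a centered Gaussian density,
\(\Delta f/f=|\Omega z|^2-\operatorname{tr}\Omega\), whose variance is
\(2\operatorname{tr}\Omega^2\). The covariance of any quadratic form in
\(Z\) with \(-\log f(Z)\) equals the mean of that form. By
\eqref{eq:precision},
\[
\beta=1+\frac1\nu-\delta-\frac\delta\nu=2-\delta,\qquad
\kappa=2\left(3+\frac1{\nu^2}-\delta^2-\frac{\delta^2}{\nu^2}\right)
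=\frac{8c_2(\delta)}{\nu},\qquad
\tau=3\sqrt\nu\,w .
\]
Theorem~\ref{thm:bias} now gives (a). Since
\(1/2\le c_2(\delta)\le1\), the proof of Corollary~\ref{cor:complexity}
applies uniformly in \(\delta\) and gives (b).

The limit in (c), and hence sufficiency, follows from (a). For necessity,
take a subsequence on which \(u^{2/p}/p\) is bounded and
\(u^{1/p}\to v\in[0,\infty]\). If \(v=0\), then
\(\Ihat-I\le\log u\to-\infty\). If \(0<v<\infty\),
Theorem~\ref{thm:percoord} gives \(\Ihat-I\to-\infty\) in probability. If
\(v=\infty\), then \(w\to0\) while \(pw^2\) stays bounded away from zero,
and (a) gives \((\Ihat-I)/(pw^2)\to-1\) in \(L^2\). Consistency fails in
all three cases.
\end{proof}

Theorem~4.1 of \cite{gw} states that \(\Ihat-I\to B_{p,k}(u)\) in \(L^2\)
when \(p,k,u\) are fixed and \(n\to\infty\). Because part (a) is uniform
as \(\delta\to0\), it applies to this limit.

\begin{corollary}[Sign change of the Poisson bias]
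\label{cor:sign}
For \(p\ge p_0\) and \(w\le w_0\),
\[
|B_{p,k}(u)-w+pw^2|\le C(w+pw^2)(p^{-1/2}+w^{1/2}).
\]
Consequently, for each \(\epsilon\in(0,1)\) and all sufficiently large
\(p\), we have \(B_{p,k}(u)>0\) whenever \(pw\le1-\epsilon\), and
\(B_{p,k}(u)<0\) whenever \(1+\epsilon\le pw\le\sqrt p\).
\end{corollary}

\begin{proof}
Set \(\delta=(u/n)^{2/p}\) in Theorem~\ref{thm:gauss}(a) and let
\(n\to\infty\). In both stated ranges,
\(|w-pw^2|\ge(\epsilon/3)(w+pw^2)\) and \(w\le p^{-1/2}\), so the main
term determines the sign for large \(p\).
\end{proof}

\section{Dimension Reduction}
\label{sec:reduction}

Now let \((X,Y)\) have any law on standard Borel spaces. For
\(d,b\ge1\), a \emph{\((d,b)\)-representation} is a pair
\(\widetilde X,\widetilde Y\in[0,1]^d\) such that
\(\widetilde X-X-Y-\widetilde Y\) is a Markov chain and each of
\(\widetilde X,\widetilde Y\) has a density bounded by \(2^{bd}\). For
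example, apply any measurable maps into \([0,1/2]^d\) to \(X\) and to
\(Y\), and add independent uniform jitter of width \(2^{-b}\). Small
jitter is the usual way to remove ties before applying KSG \cite{ksg}.

The representation may depend on the law, on \(n\), and on independent
training data, on which we condition. It may not depend on the sample.
Let \(\widetilde I\) be KSG computed from \(n\) independent copies of
\((\widetilde X,\widetilde Y)\), and put
\[
s=d+\log(b+\log n).
\]
In this section \(\mu\), \(G\), and \(S^*\) refer to the represented
data, while \(I=I(X;Y)\). Write \(\Pp^\times\) and \(\E^\times\) for the
law under which \((\widetilde X,X)\) and \((Y,\widetilde Y)\) are
independent with their original distributions.

\subsection{A bottleneck ceiling}

In low dimension, the neighbor balls can be replaced by a finite family
of dyadic cubes. We condition on \(\mu\), which leaves the law of the
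query unchanged.

\begin{lemma}[Dyadic cover]
\label{lem:cover}
Condition on \(\mu\), and put \(L=b+3+\log_2(1/\mu)\) and
\(N_0=25^dL/\mu\). There is a family \(\mathcal K\) of at most \(N_0\)
dyadic cubes \(K=K_x\times K_y\) in \(\R^{2d}\), with at most \(L\)
different side lengths, such that the function
\[
F=\frac1{N_0}\sum_{K\in\mathcal K}\frac{\ind_K}{\Pp^\times(K)}
\]
satisfies \(\E^\times F\le1\) and, almost surely at the query,
\begin{equation}
S^*\le\log F(\widetilde X,\widetilde Y)+\log(25^dL).
\label{eq:cover}
\end{equation}
\end{lemma}

\begin{proof}
For \(z\in[0,1]^{2d}\), let \(r(z)\) be the smallest radius whose ball
has probability \(\mu\). Almost surely, \(\varepsilon\) is the value of
\(r\) at the query. The density bound gives
\(2^{-b-1}\mu\le r(z)\le1\). Choose \(j\) with
\(2^{-j}\le r(z)<2^{1-j}\). At most \(L\) values of \(j\) occur. Let
\(K(z)\) be the half-open dyadic cube of side \(2^{-j}\) containing
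\(z\).

The ball around \(z\) contains \(K(z)\) and lies in the concentric cube
with five times its side. Each such enlarged cube thus has probability at
least \(\mu\). At a given side length, a point belongs to at most
\(5^{2d}\) enlarged cubes. There are therefore at most \(N_0\) distinct
cubes \(K(z)\). Let \(\mathcal K\) consist of those with positive
probability. They also have positive \(\Pp^\times\)-probability, and the
query's cube \(K\) is almost surely among them. Since
\(\mu_x\mu_y\ge\Pp^\times(K)\ge1/(N_0F)\), we obtain \eqref{eq:cover}.
\end{proof}

The information-bottleneck function \cite{ib} is
\[
\IB(R)=\sup\{I(U;Y):\ U-X-Y,\ I(U;X)\le R\}.
\]
It is nondecreasing, it is concave by time sharing, and
\(0\le\IB(R)\le\min\{R,I\}\). In particular,
\(\IB(R+R')\le\IB(R)+R'\) for \(R'\ge0\).

\begin{theorem}[Bottleneck ceiling]
\label{thm:ib}
For every joint law, every \((d,b)\)-representation, and every \(n>k\),
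\[
\E\widetilde I\le\IB(\log n)+C_ks .
\]
\end{theorem}

\begin{proof}
Condition on \(\mu\). Let \(U\) be the smallest cube \(K_x\), with
\(K\in\mathcal K\), that contains \(\widetilde X\). Dyadic cubes are
nested or disjoint, so \(\widetilde X\in K_x\) exactly when
\(U\subseteq K_x\). Hence \(F\) is a function of \((U,\widetilde Y)\).
The variable \(U\) takes at most \(N_0\) values, and
\(U-X-Y-\widetilde Y\) is a Markov chain. The Donsker--Varadhan
inequality and data processing give
\[
\E\log F\le I(U;\widetilde Y)+\log\E^\times F\le I(U;Y)\le\IB(\log N_0).
\]
Now average over \(\mu\). We have
\(\E\log(1/\mu)=\psi(n)-\psi(k)\le\log n+1\), and Jensen's inequality
gives \(\E\log(25^dL)\le Cs\). Concavity of \(\IB\) and \eqref{eq:cover}
yield \(\E S^*\le\IB(\log n)+Cs\). Lemma~\ref{lem:counts} completes the
proof.
\end{proof}

\subsection{The best representation of a Gaussian channel}

Theorem~\ref{thm:ib} allows all \(\log n\) nats to be spent on describing
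\(X\). A product cube must describe both variables. For the Gaussian
channel, this observation gives the sharp exponent. We use the original
units of \eqref{eq:channel}.

\begin{theorem}[Gaussian bias after dimension reduction]
\label{thm:reduction}
There is an absolute constant \(c>0\) such that, for the Gaussian channel
with any \(p\) and \(\delta\), every \((d,b)\)-representation, and every
\(n>k\),
\[
I-\E\widetilde I\ge c\,(1-\delta)\,p\,\min\{1,u^{-1/p}\}-C_ks .
\]
\end{theorem}

\begin{proof}
Put \(\bar u=\max\{u,1\}\) and \(\omega=c\nu p\,\bar u^{-1/p}\), where
\(c\le1\) is chosen below. Theorem~\ref{thm:ib} gives
\(I-\E\widetilde I\ge-C_ks\). After enlarging \(C_k\), we may therefore
assume \(s\le p\) and \(\omega\ge1\).

Let \(\Lambda=\mathrm d\Pp/\mathrm d\Pp^\times\). By the Markov property
it depends only on \((X,Y)\), and
\(\log\Lambda=I+(|X|^2-|B|^2)/2\). For every value of \(\mu\), the
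function in Lemma~\ref{lem:cover} satisfies \(\E\log F\le I\). We improve
this when \(G\ge1/2\), an event of probability at least \(1/2\) by a
union bound. Condition on such a value. Then \(L\le e^{Cp}\) and
\(N_0\le\bar u\,e^{I+Cp}\), with an absolute constant \(C\). Set
\[
N_1=\sqrt{\bar u}\;e^{I+C'p},\qquad C'=(C+7)/2.
\]
Split \(\mathcal K\) into three classes. The first contains the cubes
with \(\Pp(\widetilde X\in K_x)\ge1/N_1\). The second contains the
remaining cubes with \(\Pp(\widetilde Y\in K_y)\ge1/N_1\). The third
contains all others. Write \(F=F_1+F_2+F_3\) accordingly. We show that
\begin{equation}
\E\sqrt{F_i/\Lambda}\le\sqrt2\,e^{-\omega},\qquad i=1,2,3.
\label{eq:affinity}
\end{equation}

\smallskip
\noindent\emph{Cubes with two small projections.}
The union \(\mathcal E\) of the third class satisfies
\(\Pp^\times(\mathcal E)\le N_0/N_1^2\le e^{-I-7p}\). A Chernoff bound
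gives \(\Pp(\log\Lambda>I+5p)\le\Pp(|X|^2>10p)\le e^{-2p}\). Hence
\[
\Pp(\mathcal E)\le e^{-2p}+e^{I+5p}\,\Pp^\times(\mathcal E)\le2e^{-2p}.
\]
Since \(\E(F_3/\Lambda)\le1\) and \(\omega\le p\), Cauchy--Schwarz proves
\eqref{eq:affinity} for \(i=3\).

\smallskip
\noindent\emph{Cubes with a large projection.}
Let \(U\) be the smallest first-class projection \(K_x\) containing
\(\widetilde X\), or an extra symbol if there is none. Each side length
admits at most \(N_1\) such projections, so \(U\) takes at most
\(LN_1+1\) values. As before, \(F_1\) is a function of
\((U,\widetilde Y)\).

Let \(g_Y\) be the density of \(Y\), and let \(g(\cdot\mid x)\) be its
conditional density. For each value \(a\) of \(U\), write
\[
\E[F_1(a,\widetilde Y)\mid Y=y]\,g_Y(y)=m_a\,g_a(y),
\]
with \(m_a\ge0\) and a probability density \(g_a\). Then
\(\E m_U=\E^\times F_1\le1\). Define
\(\alpha_a(x)=\int\{g_a(y)g(y\mid x)\}^{1/2}\dd y\le1\). Jensen's
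inequality and Cauchy--Schwarz give
\begin{equation}
\E\sqrt{F_1/\Lambda}=\E^\times\sqrt{F_1\Lambda}
\le\E\bigl[\sqrt{m_U}\,\alpha_U(X)\bigr]
\le\bigl\{e^{-2\omega}+\Pp(\alpha_U(X)\ge e^{-\omega})\bigr\}^{1/2}.
\label{eq:class-one}
\end{equation}

To bound the last probability, note that the unit vectors
\(\sqrt{g(\cdot\mid x)}\) in \(L^2(\R^p)\) have inner products
\(\exp\{-\nu|x-x'|^2/(8\delta)\}\). Put \(\rho^2=24\omega\delta/\nu\).
Suppose that \(J\) points of \(\{\alpha_a\ge e^{-\omega}\}\) have
pairwise distances at least \(\rho\). Their inner products are at most
\(e^{-3\omega}\le e^{-2\omega}/2\). Pairing the sum of their vectors with
\(\sqrt{g_a}\) gives
\[
J^2e^{-2\omega}\le J+J^2e^{-2\omega}/2,
\]
so \(J\le2e^{2\omega}\). Thus \(\{\alpha_a\ge e^{-\omega}\}\) is covered
by at most \(2e^{2\omega}\) Euclidean balls of radius \(\rho\). Each has
standard Gaussian measure at most \((e\rho^2/p)^{p/2}\). Summing over
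\(a\) and using \(\delta^{p/2}=e^{-I}\), we get
\[
\Pp(\alpha_U(X)\ge e^{-\omega})
\le2(LN_1+1)e^{2\omega-I}\left(\frac{24e\omega}{\nu p}\right)^{p/2}
\le\left(\frac{C''\omega\,\bar u^{1/p}}{\nu p}\right)^{p/2}
=(C''c)^{p/2},
\]
where \(C''\) is absolute and does not depend on \(c\). Choose
\(c\le e^{-4}/C''\). Then \eqref{eq:class-one} proves \eqref{eq:affinity}
for \(i=1\). The case \(i=2\) is the same, because \((X,Y/\sqrt\nu)\) is
exchangeable.

\smallskip
\noindent\emph{Conclusion.}
By Jensen's inequality and subadditivity of the square root,
\[
\E\log F-I\le2\log\E\sqrt{F/\Lambda}\le-2\omega+\log18
\]
when \(G\ge1/2\). Averaging over \(\mu\) and using \eqref{eq:cover} gives
\(\E S^*\le I-\omega+Cs\). Lemma~\ref{lem:counts} completes the proof.
\end{proof}

\begin{corollary}[Sample exponent after dimension reduction]
\label{cor:reduction}
For the Gaussian channel, fix \(\delta\in(0,1)\) and \(\eta>0\), and let
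\(p\to\infty\).
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that \((d,b)\)-representations achieve
\(\|\widetilde I-I\|_2\le\eta\). If \(d+\log b=o(p)\), then
\(n^{1/p}\to\infty\). If \(d+\log b=p^{o(1)}\), then
\(n\ge p^{(1-o(1))p}\).
\item There are representations with \(d=1\) and \(b=O(p\log p)\) for
which \(\|\widetilde I-I\|_2\to0\) uniformly over
\(n\ge(p\log^3p)^p\).
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), we may assume \(n\le p^p\). Then \(s=o(p)\) in the first case
and \(s=p^{o(1)}\) in the second. Theorem~\ref{thm:reduction} gives
\(\min\{1,u^{-1/p}\}\le C(\eta+s)/p\), and \(n\ge u\). Part (b) is proved
in Appendix~\ref{app:quant}.
\end{proof}

\section{Discussion}

For the Gaussian channel, the sample complexity of KSG separates into an
information factor \(e^I\) and a dimension factor of order
\((Cp/\eta)^{p/2}\). The second factor is specific to the estimator. When
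the Gaussian model is known, the residual-variance estimator of \cite{gw}
has mean-squared error of order \(p/n\).

The two exponents have a geometric explanation. A ball centered at the
query loses information of order \(r^4\) per coordinate at radius \(r\),
by \eqref{eq:one-c}. The cells of side \(r\) in Appendix~\ref{app:quant}
lose at most a constant times \(r^2\). Lemma~\ref{lem:cover} shows that
low-dimensional balls can do little better than a fixed family of cells.
Dimension reduction can still help when the dependence is confined to a
few directions. In the channel studied here, it is spread over all \(p\).

The results concern KSG-1 with the max norm and fixed \(k\). The bias law
requires independent coordinate pairs, and it does not determine the
sample complexity when \(\kappa=0\). At fixed noise, we do not exclude
accidental accuracy at smaller, exponential sample sizes. At vanishing
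noise, Theorem~\ref{thm:gauss}(c) does exclude it. We have not computed
\(p_0\), so Corollary~\ref{cor:sign} does not prove the sign change
observed at \(p=4\). Section~\ref{sec:reduction} does not cover
representations fitted on the evaluation sample.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{bsy}
T.~B. Berrett, R.~J. Samworth, and M.~Yuan.
Efficient multivariate entropy estimation via \(k\)-nearest neighbour
distances. \emph{Ann. Statist.}, 47(1):288--318, 2019.

\bibitem{czyz}
P.~Czy\.z, F.~Grabowski, J.~E. Vogt, N.~Beerenwinkel, and A.~Marx.
Beyond normal: On the evaluation of mutual information estimators.
In \emph{NeurIPS}, 2023.

\bibitem{df}
S.~Delattre and N.~Fournier.
On the Kozachenko--Leonenko entropy estimator.
\emph{J. Statist. Plann. Inference}, 185:69--93, 2017.

\bibitem{dk}
A.~Dembo and I.~Kontoyiannis.
Source coding, large deviations, and approximate pattern matching.
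\emph{IEEE Trans. Inform. Theory}, 48(6):1590--1615, 2002.

\bibitem{foresti}
A.~Foresti, I.~Butakov, A.~Tolmachev, G.~Franzese, A.~Frolov, and
P.~Michiardi. Towards diverse and comprehensive benchmarks for mutual
information estimation. arXiv:2607.03487, 2026.

\bibitem{gao2015}
S.~Gao, G.~Ver Steeg, and A.~Galstyan.
Efficient estimation of mutual information for strongly dependent
variables. In \emph{AISTATS}, pages 277--286, 2015.

\bibitem{gao2018}
W.~Gao, S.~Oh, and P.~Viswanath.
Demystifying fixed \(k\)-nearest neighbor information estimators.
\emph{IEEE Trans. Inform. Theory}, 64(8):5629--5661, 2018.

\bibitem{gw}
A.~Gorle and T.~Weissman.
A Poisson transition and bias law for KSG mutual-information estimation.
arXiv:2610.37941, 2026.

\bibitem{lmi}
G.~Gowri, X.-K. Lun, A.~M. Klein, and P.~Yin.
Approximating mutual information of high-dimensional variables using
learned representations. In \emph{NeurIPS}, 2024.

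\bibitem{ksg}
A.~Kraskov, H.~St\"ogbauer, and P.~Grassberger.
Estimating mutual information. \emph{Phys. Rev. E}, 69(6):066138, 2004.

\bibitem{ms}
D.~McAllester and K.~Stratos.
Formal limitations on the measurement of mutual information.
In \emph{AISTATS}, pages 875--884, 2020.

\bibitem{ib}
N.~Tishby, F.~C. Pereira, and W.~Bialek.
The information bottleneck method.
In \emph{Proc. 37th Allerton Conference}, pages 368--377, 1999.

\bibitem{zhao}
P.~Zhao and L.~Lai.
Analysis of KNN information estimators for smooth distributions.
\emph{IEEE Trans. Inform. Theory}, 66(6):3798--3826, 2020.

\end{thebibliography}

\appendix

\section{Counts and Ball Probabilities}
\label{app:counts}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
Given the query, the joint distance to another observation has a
continuous distribution. Thus \(\mu\) is the \(k\)th smallest of \(n-1\)
independent uniform variables, whatever the query. This gives the Beta
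law and \(\E\log\mu=\psi(k)-\psi(n)\). Also \(\E G^2\le k(k+1)\), and the
density of \(G\) is bounded by \(C_k\) on \([0,1]\). The moment bound
follows, and every moment of \(\log G\) is bounded uniformly in \(n\).

Put \(e_x=\psi(N_x+1)-\psi(n)-\log\mu_x\), and define \(e_y\) likewise.
Then
\[
S-S^*=\{\psi(k)-\psi(n)-\log\mu\}-e_x-e_y .
\]
The term in braces is centered and bounded in \(L^1\). Since
\(\E\Ihat=\E S\), it suffices to treat \(e_x\). Write
\(\theta=\mu/\mu_x\), and let \(\E'\) denote expectation given the query
and \(\varepsilon\).

The \(n-1-k\) observations outside the joint ball are conditionally
independent. Hence
\[
N_x+1=k+J+K,\qquad J\in\{0,1\},\qquad
K\sim\operatorname{Bin}(n-1-k,t),\qquad
t=\frac{\mu_x-\mu}{1-\mu},
\]
and \(\mu_x(1-\theta)\le t\le\mu_x\). The bounds
\(\log j-1/j\le\psi(j)\le\log j\) and Jensen's inequality give
\begin{equation}
\E'e_x\le\frac1n+\log\left\{1+\frac{(k+1)\theta}{G}\right\},
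\qquad
\E'(e_x)_+\le1+\log\left(2+\frac{k+1}{G}\right).
\label{eq:e-upper}
\end{equation}

For a lower bound, the integral formula for harmonic numbers gives
\[
\E\psi\{1+\operatorname{Bin}(m,t)\}
=\psi(m+1)-\int_t^1\frac{1-(1-y)^m}{y}\dd y
\ge\psi(m+1)+\log t .
\]
If \(\theta\le1/2\), this yields
\(\E'e_x\ge\psi(n-k)-\psi(n)+\log(1-\theta)\ge-k(k+1)/n-2\theta\). If
\(\theta>1/2\), then
\(e_x\ge-1-\log(n\mu_x)\ge-n\mu_x\ge-4G\theta\). In both cases,
\begin{equation}
\E'e_x\ge-\frac{k(k+1)}n-(2+4G)\theta .
\label{eq:e-lower}
\end{equation}
Since \(\theta\le1\), these bounds give \(\E|e_x|\le C_k\).

Finally, use \(1/n\le\E\mu\le\E\theta\) and \(\log(1+y)\le4y^{1/4}\). By
Cauchy--Schwarz,
\[
\E(\theta/G)^{1/4}\le(\E G^{-1/2})^{1/2}(\E\theta)^{1/4},\qquad
\E(G\theta)\le\|G\|_2\,(\E\theta)^{1/2}.
\]
Thus \eqref{eq:e-upper} and \eqref{eq:e-lower} imply
\(|\E e_x|\le C_k(\E\theta)^{1/4}\).
\end{proof}

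\section{Estimates for Regular Densities}
\label{app:coordinate}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Put \(V=1+|\nabla\log f|^2+|(\log f_x)'|^2+|(\log f_y)'|^2\). We treat
\(f\); the argument for each marginal is the same in one dimension. Write
\(a=\nabla\log f(z)\). By (F1),
\begin{equation}
|\log f(z+v)-\log f(z)-\langle a,v\rangle|\le M|v|^2 .
\label{eq:taylor}
\end{equation}
The ratio \(f(Z+v)/f(Z)\) has mean one. Therefore
\(\E e^{\langle\nabla\log f(Z),v\rangle}\le e^{M|v|^2}\), which is the
known sub-Gaussian bound for the gradient of a smooth log-density. It
bounds all moments of \(V\) and of \(e^{C\sqrt V}\). Since
\(1\le\E_We^{\sqrt t\langle a,W\rangle}\le e^{t|a|^2/2}\), inequality
\eqref{eq:taylor} also gives \eqref{eq:one-a}. The identity
\(\Delta f/f=\Delta\log f+|a|^2\) gives \(|\Delta f/f|\le CV\).

Next put \(\Phi(r)=\log f(z+rW)-\log f(z)\) and
\(\lambda(r)=\log\E_We^{\Phi(r)}=\ell_{r^2}(z)\). Then
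\[
\lambda'(0)=0,\qquad
\lambda''(0)=\tfrac13(\Delta\log f+|a|^2)=\frac{\Delta f}{3f}.
\]
Let \(\E_r\) and \(\Cov_r\) refer to the law of \(W\) tilted by
\(e^{\Phi(r)}\). Differentiation gives
\[
\lambda'''=\E_r\Phi'''+3\Cov_r(\Phi',\Phi'')+\E_r(\Phi'-\E_r\Phi')^3 .
\]
For \(r\le1\) we have \(|\Phi'|\le C\sqrt V\) and
\(|\Phi''|+|\Phi'''|\le C\), so \(|\lambda'''|\le CV^{3/2}\). Taylor's
formula and \(\partial_t\ell_t=\lambda'(\sqrt t)/(2\sqrt t)\) prove
\eqref{eq:one-b}. Integrating in \(t\),
\begin{equation}
\ell_t=\frac{t\,\Delta f}{6f}+O(t^{3/2}V^{3/2}).
\label{eq:ell}
\end{equation}

Smoothing preserves total mass, so \(\E e^{\ell_t(Z)}=1\). For \(t\le1\)
we have \(|\ell_t|\le CtV\) and \(e^{\ell_t}\le e^{C\sqrt V}\). Hence
\[
\E\ell_t=-\E(e^{\ell_t}-1-\ell_t)=-\tfrac12\E\ell_t^2+O(t^3).
\]
Substituting \eqref{eq:ell} proves \eqref{eq:one-c}. Comparing
\eqref{eq:one-c} with the mean of \eqref{eq:ell} as \(t\downarrow0\)
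gives \(\E(\Delta f/f)=0\).

Finally, integrate the lower bound on \(f(z+v)\) from \eqref{eq:taylor}
along one coordinate. This gives \(f\le C\min\{f_x,f_y\}\), and the
one-dimensional version gives \(f_x,f_y\le C\). Thus \(h\ge-C\).
Moreover, the probability of a square of radius \(r\) is at most \(Cr\)
times that of either of its projections. Multiplying over the coordinates
proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
For a fixed regular density, the bounds just proved give
\(\log f-C\le\log f_x\le C\), and likewise for \(f_y\). So
\(\iota(Z)\in L^2\) by (F2). Both claims follow from
\(|S^*|\le\log n-\log G\) and \(\log n=p\{h-\log(4\tau)\}\).

For the Gaussian channel we need uniformity as \(\delta\to0\). In noise
units, \(\iota(Z_j)-\frac12\log(1/\delta)\) is half the difference of two
\(\chi^2_1\) variables, so its variance is bounded. It remains to bound
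\begin{equation}
S^*-I=\log u-\log G-\log\frac{\mu_x}{\mu}-\log\frac{\mu_y}{\mu}.
\label{eq:crude}
\end{equation}
A marginal interval of radius \(r\) has probability at most
\(C\min\{r\sqrt\delta,1\}\). An independent pair with Gaussian
coordinates \((A',B')\) lies in the square of radius \(r\) around \(Z_j\)
whenever
\[
|A'-A_j|\le\tfrac12\min\{r\sqrt\delta,1\},\qquad
|B'-B_j|\le\tfrac12\min\{r,1\}.
\]
This event has probability at least
\(c\min\{r\sqrt\delta,1\}\min\{r,1\}e^{-A_j^2-B_j^2}\). Consequently,
\[
0\le\log\frac{\mu_x}{\mu}
\le\frac p2(-\log T)_++\sum_{j=1}^p(C+A_j^2+B_j^2),
\]
and the same holds for \(\mu_y\). The maximum of \(f\) is \(e^{1-h}\), so
\(\mu\le(4Te^{1-h})^p\), that is, \(T\ge\tau G^{1/p}/e\). Also
\(|\log u|\le p(C+|\log\tau|)\) by \eqref{eq:precision}. Each term of
\eqref{eq:crude} therefore has \(L^2\) norm at most
\(Cp(1+|\log\tau|)\).
\end{proof}

\section{A One-Dimensional Representation}
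\label{app:quant}

\begin{proof}[Proof of Corollary~\ref{cor:reduction}(b)]
Constants may depend on \(\delta\) and \(k\). Put
\(\theta=p^{-1/2}/\log p\), and cut the real line at the multiples of
\(\theta\) in \([-p,p]\). For large \(p\), the product partition of
\(\R^p\) has \(m\le p^{2p}\) cells. Number them \(0,\ldots,m-1\), and let
\([X]\) and \([Y]\) be the cell numbers of \(X\) and \(Y\). With
independent uniform variables \(\zeta,\zeta'\) on \([0,1]\), set
\[
\widetilde X=\frac{3[X]+\zeta}{3m},\qquad
\widetilde Y=\frac{3[Y]+\zeta'}{3m}.
\]
This is a \((1,b)\)-representation with \(b=\log_2(3m)=O(p\log p)\).

Let \(P_c\) and \(Q_c\) be the probabilities of the query's pair of cells
under the joint law and under the product of the marginals. Every point
of a planar cell lies in a square of side \(\theta\) inside that cell, so
\begin{equation}
\min\{P_c,Q_c\}\ge\theta^{2p}\exp\{-C(p+|X|^2+|Y|^2)\}.
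\label{eq:cell}
\end{equation}

\smallskip
\noindent\emph{KSG estimates the quantized information.}
On the event \(\mu<P_c\), the radius is less than \(1/(3m)\), so each
marginal ball meets only the image of the query's own cell. The two
jitters are independent. Hence \(S^*=\log(P_c/Q_c)\) on this event.

For a small constant \(c>0\), Markov's inequality and \eqref{eq:cell}
give
\[
\Pp(\mu\ge P_c)\le\E\mu^c\;\E P_c^{-c}
\le\left\{\left(\frac{C}{\log p}\right)^p\frac{n_0}{n}\right\}^c,
\qquad n_0=(p\log^3p)^p .
\]
For \(n\ge n_0\), both \(S^*\) and \(\log(P_c/Q_c)\) have \(L^2\) norm at
most \(C\log n\). By Cauchy--Schwarz, \(\E S^*=I([X];[Y])+o(1)\)
uniformly over \(n\ge n_0\).

On \(\{\mu<P_c\}\), the ratio \(\mu/\mu_x\) is at most the conditional
probability of the query's first \(Y\)-interval given its first
\(X\)-interval. This is at most \(C\theta\) unless the \(Y\)-interval is
unbounded. Thus \(\E(\mu/\mu_x)\to0\), and similarly
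\(\E(\mu/\mu_y)\to0\). Lemma~\ref{lem:counts} and \eqref{eq:variance} in
dimension one now give \(\|\widetilde I-I([X];[Y])\|_2\to0\) uniformly
over \(n\ge n_0\).

\smallskip
\noindent\emph{Quantization loses little information.}
By the chain rule, \(p^{-1}\{I-I([X];[Y])\}\) is the average, over planar
cells, of the relative entropy between \(f\) and \(f_xf_y\) conditioned
on the cell. By Hoeffding's lemma, this relative entropy is at most one
eighth of the squared oscillation of \(\iota\) on the cell. On a bounded
cell containing \(z\), that oscillation is at most \(C\theta(1+|z|)\).
Bounded cells therefore contribute \(O(\theta^2)\).

The unbounded cells have total probability at most \(e^{-cp^2}\). On
them, both \(\iota(z)\) and the logarithm of the ratio of cell
probabilities are \(O(\log p+|z|^2)\), so they contribute \(o(1/p)\).
Hence \(I-I([X];[Y])\le Cp\theta^2+o(1)\to0\).
\end{proof}

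\end{document}
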